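\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}

\newcommand{\thetap}{\theta_{\mathrm{P}}}
\newcommand{\thetan}{\theta_{\mathrm{N}}}
\newcommand{\np}{{n_{\mathrm{P}}}}
\newcommand{\nun}{{n_{\mathrm{U}}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxp}{\boldsymbol{x}^{\mathrm{P}}}
\newcommand{\bxu}{\boldsymbol{x}^{\mathrm{U}}}
\newcommand{\dbx}{\mathrm{d}\boldsymbol{x}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bbetah}{\widehat{\boldsymbol{\beta}}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bhh}{\widehat{\boldsymbol{h}}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bHh}{\widehat{\boldsymbol{H}}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bGh}{\widehat{\boldsymbol{G}}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bzh}{\widehat{\boldsymbol{z}}}
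\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\Jh}{\widehat{J}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\SMI}{\mathrm{SMI}}
\newcommand{\Fro}{\mathrm{Fro}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}

\title{A Short Convergence Proof for Mutual Information Estimation
from Positive-Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Squared-loss mutual information} (SMI) between a pattern and its label
can be estimated from \emph{positive and unlabeled} (PU) data by fitting a
density ratio. Sakai, Niu, and Sugiyama proved that, for a linear-in-parameter
model, both the fitted parameter and the SMI estimate converge at the
parametric rate. However, their proof goes through the perturbation theory of
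optimization problems, and even the standard least-squares argument has to
control the inverse of a random matrix. In this paper, we observe that the
parameter and the SMI estimate together form a \emph{null vector} of one matrix
of sample means. The two rates then follow at once from a one-line norm
inequality and Markov's inequality. The proof uses no auxiliary lemma and no
limit theorem, and it gives an explicit bound for all sample sizes.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many applications, labels are recorded for one class only. A disease
registry, for example, lists confirmed patients but does not certify that
anyone else is healthy. Learning from such \emph{positive and unlabeled} (PU)
data has a large literature \citep[e.g.,][]{Elkan2008,Kiryo2017}. Within it,
\citet{Sakai2017} based a representation learning method on a PU estimator of
\emph{squared-loss mutual information} (SMI) \citep{Suzuki2009}. Their main
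theorem (Theorem~3 of that paper) concerns a linear-in-parameter model trained
on $\np$ positive and $\nun$ unlabeled samples. It states that the errors of
the learned parameter and of the estimated SMI are both
$\calO_p(1/\sqrt{\np}+1/\sqrt{\nun})$.

However, the proof is heavier than the estimator, which merely solves a linear
system. Two lemmas verify the hypotheses of a stability theorem for perturbed
optimization problems \citep{Bonnans1998}, the central limit theorem bounds the
perturbation, and a further computation passes from the parameter to SMI.

A shorter route is to adapt the usual analysis of least-squares regression
\citep{Kuchibhotla2018,Kuchibhotla2019}. This still takes three stages:
bounding a residual, keeping the empirical Gram matrix away from singularity,
and transferring the result to the optimal value.

Our aim is to replace these stages with a single one. The SMI estimate
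satisfies an equation that is linear in the learned parameter, with sample
means as coefficients. We append this equation to the normal equations and
compare the resulting system with its expectation.

This paper contains the following:
\begin{itemize}
\item We prove the convergence theorem of \citet{Sakai2017} under its original
assumptions, with an explicit finite-sample bound (Section~\ref{sec:theory}).
Appendix~\ref{app:rate} is the entire proof.
\item We compare the proof with the existing arguments and identify the ideas
that it borrows (Section~\ref{sec:related}).
\item We show that the same inequality also handles singular empirical Gram
matrices and $\ell_2$-regularization (Section~\ref{sec:ext}).
\end{itemize}

\section{SMI}
\label{sec:smi}

This section recalls SMI and its expression in terms of PU densities.

Consider a pattern $\bx\in\bbR^d$ and a label $y\in\{\pm1\}$ with joint density
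$p(\bx,y)$. The class-priors $\thetap:=p(y=+1)$ and $\thetan:=p(y=-1)$ are
taken to be positive. SMI is the quantity
\begin{align}
\SMI:=\sum_{y=\pm1}\frac{p(y)}{2}
\int\Big(\frac{p(\bx,y)}{p(\bx)p(y)}-1\Big)^2p(\bx)\dbx .
\label{eq:smi}
\end{align}
Write $s(\bx):=p(\bx\mid y=+1)/p(\bx)$ for the density ratio, and let
\begin{align*}
J(f):=\frac12\int f^2(\bx)p(\bx)\dbx-\int f(\bx)p(\bx\mid y=+1)\dbx
\end{align*}
be the least-squares criterion for fitting it \citep{Kanamori2009}.
Theorems~1 and~2 of \citet{Sakai2017} can be put into one formula
(Appendix~\ref{app:identity} has a proof):

\begin{theorem}
\label{thm:identity}
For every $f$ that is square-integrable under $p(\bx)$,
\begin{align*}
\SMI&=\frac{\thetap}{2\thetan}\int(s(\bx)-1)^2p(\bx)\dbx\\
&=\frac{\thetap}{\thetan}\Big(-J(f)-\frac12\Big)
+\frac{\thetap}{2\thetan}\int(f(\bx)-s(\bx))^2p(\bx)\dbx .
\end{align*}
\end{theorem}

Thus, minimizing $J$ maximizes a lower bound on SMI, which is tight exactly
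when $f=s$ almost surely. This motivates the estimator below, but it is not
used in the convergence proof.

\section{SMI Estimation from PU Data}
\label{sec:est}

We now define the estimator, state the main theorem, and relate its proof to
earlier work.

\subsection{Linear-in-Parameter Models}

The data are an i.i.d.\ sample $\{\bxp_i\}_{i=1}^{\np}$ from $p(\bx\mid y=+1)$
and an i.i.d.\ sample $\{\bxu_k\}_{k=1}^{\nun}$ from $p(\bx)$. Fix basis
functions $\bphi=(\phi_1,\ldots,\phi_b)^\top$, and put
\begin{align*}
\bH&:=\int\bphi(\bx)\bphi(\bx)^\top p(\bx)\dbx, &
\bHh&:=\frac1\nun\sum_{k=1}^{\nun}\bphi(\bxu_k)\bphi(\bxu_k)^\top,\\
\bh&:=\int\bphi(\bx)p(\bx\mid y=+1)\dbx, &
\bhh&:=\frac1\np\sum_{i=1}^{\np}\bphi(\bxp_i).
\end{align*}
For the model $f=\bbeta^\top\bphi$, the criterion and its empirical version are
\begin{align*}
J(\bbeta)=\frac12\bbeta^\top\bH\bbeta-\bh^\top\bbeta,\qquad
\Jh(\bbeta):=\frac12\bbeta^\top\bHh\bbeta-\bhh^\top\bbeta .
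\end{align*}
Let $\bbeta^\ast$ and $\bbetah$ be their respective minimizers over $\bbR^b$,
and let
\begin{align*}
S^\ast:=\frac{\thetap}{\thetan}\Big(-J(\bbeta^\ast)-\frac12\Big),\qquad
\Sh:=\frac{\thetap}{\thetan}\Big(-\Jh(\bbetah)-\frac12\Big).
\end{align*}
These are the quantities called $\text{PU-SMI}^\ast$ and
$\widehat{\text{PU-SMI}}$ by \citet{Sakai2017}. The model need not contain $s$.

\subsection{Convergence Analysis}
\label{sec:theory}

Denote the target rate and the joint error by
\begin{align*}
\rho:=\frac1{\sqrt{\np}}+\frac1{\sqrt{\nun}},\qquad
e:=\Big(\|\bbetah-\bbeta^\ast\|_2^2+|\Sh-S^\ast|^2\Big)^{1/2}.
\end{align*}
As usual, $X=\calO_p(\rho)$ means that for each $\delta>0$ there is $K>0$ such
that $\Pr(|X|\ge K\rho)\le\delta$ for all sufficiently large $\np$ and $\nun$.
The following is Theorem~3 of \citet{Sakai2017}, supplemented by a
finite-sample bound (we prove it in Appendix~\ref{app:rate}):

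\begin{theorem}
\label{thm:rate}
Let $0\le\phi_\ell\le1$ for $\ell=1,\ldots,b$, and let $\bH$ and $\bHh$ be
positive definite.\footnote{Since $\bHh$ is random, the event in
Eq.~\eqref{eq:tail} is understood as ``$\bHh$ is positive definite and
$e\ge K\rho$.'' Theorem~\ref{thm:ext}(a) removes this restriction.}
There are constants $\sigma,M>0$, determined by $p(\bx,y)$ and $\bphi$, such
that for all $\np,\nun\ge1$ and $K>0$,
\begin{align}
\Pr(e\ge K\rho)\le\frac{b^2}{\sigma^2}\Big(\rho+\frac MK\Big)^2 .
\label{eq:tail}
\end{align}
In particular, as $\np,\nun\to\infty$,
\begin{align*}
\|\bbetah-\bbeta^\ast\|_2&=\calO_p(1/\sqrt{\np}+1/\sqrt{\nun}),\\
|\Sh-S^\ast|&=\calO_p(1/\sqrt{\np}+1/\sqrt{\nun}).
\end{align*}
\end{theorem}

Theorem~\ref{thm:rate} places no condition on the relative growth of $\np$ and
$\nun$. Note also that the proof only adds up variances of individual matrix
entries, so the positive sample and the unlabeled sample need not be
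independent of each other.

\subsection{Relation to Existing Proofs}
\label{sec:related}

\paragraph{Perturbation Analysis:}
The only proof we know of that was written for this theorem is the original
one. It establishes second-order growth of $J$ and a Lipschitz bound for
$\Jh-J$ on a ball around $\bbeta^\ast$. It then applies Proposition~6.1 of
\citet{Bonnans1998} and the central limit theorem, and finally decomposes
$\Jh(\bbetah)-J(\bbeta^\ast)$ to treat SMI. Appendix~\ref{app:rate} replaces
the central limit theorem with a variance bound and has none of the other
steps. Its key inequality is global, so it never has to place $\bbetah$ in a
neighborhood of $\bbeta^\ast$.

\paragraph{Least-Squares Analysis:}
The simplest alternative we know of starts from the identity
$\bbetah-\bbeta^\ast=\bHh^{-1}(\bhh-\bHh\bbeta^\ast)$, as in regression
\citep[Sections~4 and~5]{Kuchibhotla2018}. One proves a rate for the residual
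$\bhh-\bHh\bbeta^\ast$, shows that $\bHh^{-1}$ is bounded in probability,
multiplies the two bounds, and then expands $\Sh-S^\ast$. The deterministic
inequalities of \citet[Theorem~8.1]{Kuchibhotla2018} and
\citet[Theorem~2.1]{Kuchibhotla2019} make the parameter bound non-asymptotic.
They still involve both the residual and the error of the Gram matrix, and the
optimal value remains to be treated afterward. The delta method
\citep[Chapter~3]{vanderVaart1998} covers both claims together, but it moves
the work into the differentiability of matrix inversion and the localization
argument by which the method itself is proved. In contrast, our proof bounds
one random quantity, once. It does not invert $\bHh$, needs no preliminary
consistency result, and has no separate estimate for SMI. The saving over these
arguments is naturally smaller than the saving over the original proof.

\paragraph{Borrowed Ideas:}
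The individual ingredients are classical. Adjoining a derived quantity to a
system of estimating equations is standard in statistics
\citep{Newey1984,Stefanski2002}. The expression of a Pearson divergence
estimate as a linear function of the fitted ratio appears, for example, in
\citet{Yamada2011}. Applying the exact matrix to the perturbed solution is a
basic device of numerical linear algebra, both for linear systems
\citep[Chapter~7]{Higham2002} and for singular vectors \citep{Wedin1972}.
\citet{Pires2012} advocated separating the deterministic and stochastic parts
in the analysis of noisy linear systems, and \citet{Catoni2016} derived
least-squares bounds from the estimation of a Gram matrix. What we add is the
arrangement under which the whole of Theorem~\ref{thm:rate} becomes a single
inequality.

\section{Extensions}
\label{sec:ext}

In practice, $\bHh$ may be singular, and \citet{Sakai2017} compute their
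estimator with an $\ell_2$-penalty that their convergence theorem leaves out.
For $\lambda>0$, that estimator is
\begin{align*}
\bbetah_\lambda:=(\bHh+\lambda\bI_b)^{-1}\bhh,\qquad
\Sh_\lambda:=\frac{\thetap}{\thetan}\Big(-\Jh(\bbetah_\lambda)-\frac12\Big),
\end{align*}
where $\bI_b$ is the identity matrix. The same argument covers both situations
(details are in Appendix~\ref{app:ext}):

\begin{theorem}
\label{thm:ext}
Let $0\le\phi_\ell\le1$ for $\ell=1,\ldots,b$, and let $\bH$ be positive
definite.
\begin{itemize}
\item[(a)] Eq.~\eqref{eq:tail} remains true, with the same constants, if we set
$e:=\infty$ whenever $\bHh$ is singular.
\item[(b)] If $\lambda>0$ is non-random and tends to zero as
$\np,\nun\to\infty$, then $\|\bbetah_\lambda-\bbeta^\ast\|_2$ and
$|\Sh_\lambda-S^\ast|$ are $\calO_p(\rho+\lambda)$.
\end{itemize}
\end{theorem}

Letting $K\to\infty$ in part~(a) shows that $\bHh$ is singular with probability
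at most $b^2\rho^2/\sigma^2$. Hence the rates in Theorem~\ref{thm:rate} hold
whether one conditions on positive definiteness or defines the estimator
arbitrarily when it fails. Part~(b) shows that any penalty with
$\lambda=\calO(\rho)$ preserves these rates.

\section{Conclusions}

We gave a short proof of the parametric convergence rate of SMI estimation from
PU data. Once the parameter and the SMI value are regarded as one null vector,
a large error in either forces a matrix of sample means to deviate from its
expectation, and Markov's inequality makes this unlikely. The argument also
yields a finite-sample bound and extends to singular and regularized problems.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:identity}}
\label{app:identity}

\begin{proof}
Under $p(\bx)$, the posterior $p(y\mid\bx)$ has mean $p(y)$. The two posteriors
sum to one and $p(y=+1\mid\bx)=\thetap s(\bx)$, so both have variance
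$V:=\thetap^2\int(s-1)^2p\,\dbx$. The term for $y$ in Eq.~\eqref{eq:smi} equals
$V/(2p(y))$. Hence $\SMI=V/(2\thetap\thetan)$, which is the first equality.
Since $s$ is bounded and $\int sp\,\dbx=1$, the second follows from
\begin{align*}
\int(f-s)^2p\,\dbx=2J(f)+\int s^2p\,\dbx=2J(f)+1+\int(s-1)^2p\,\dbx .
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

\begin{proof}
Put $c:=2\thetan/\thetap$. The gradient of $J$ vanishes at $\bbeta^\ast$, so
$\bH\bbeta^\ast=\bh$. Hence $J(\bbeta^\ast)=-\bh^\top\bbeta^\ast/2$, that is,
$cS^\ast=\bh^\top\bbeta^\ast-1$. These two linear equations say that
$\bG\bz=\bzero$, where
\begin{align*}
\bG:=\begin{pmatrix}\bH&\bzero&-\bh\\ -\bh^\top&c&1\end{pmatrix},\qquad
\bz:=\begin{pmatrix}\bbeta^\ast\\ S^\ast\\ 1\end{pmatrix}.
\end{align*}
In the same way, $\bGh\bzh=\bzero$, where $\bGh$ and $\bzh$ are formed from
$\bHh$, $\bhh$, $\bbetah$, and $\Sh$.

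The first $b+1$ columns of $\bG$ form a square matrix with determinant
$c\det\bH\neq0$. Let $\sigma>0$ be its smallest singular value, and let
$M:=\|\bz\|_2$. The vector $\bzh-\bz$ has norm $e$ and last coordinate zero.
Therefore, with $\|\cdot\|_\Fro$ denoting the Frobenius norm,
\begin{align}
\sigma e\le\|\bG(\bzh-\bz)\|_2=\|(\bG-\bGh)\bzh\|_2
\le\|\bGh-\bG\|_\Fro\,(e+M).
\label{eq:key}
\end{align}
Dividing by $e$, we see that $e\ge K\rho$ implies
\begin{align}
\sigma\le\|\bGh-\bG\|_\Fro\Big(1+\frac{M}{K\rho}\Big).
\label{eq:event}
\end{align}

Each entry of $\bhh$ or $\bHh$ is an average of i.i.d.\ variables whose mean is
the corresponding entry of $\bh$ or $\bH$. These variables lie in $[0,1]$ and
so have variance at most $1/4$. Summing over the entries gives
\begin{align}
\bbE\|\bGh-\bG\|_\Fro^2\le\frac{2b}{4\np}+\frac{b^2}{4\nun}\le b^2\rho^2 .
\label{eq:var}
\end{align}
By Markov's inequality for $\|\bGh-\bG\|_\Fro^2$, the event~\eqref{eq:event}
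has probability at most $(b/\sigma)^2(\rho+M/K)^2$. This proves
Eq.~\eqref{eq:tail}. The bound tends to zero as $K,\np,\nun\to\infty$, so
$e=\calO_p(\rho)$, which gives both rates.
\end{proof}

\section{Proof of Theorem~\ref{thm:ext}}
\label{app:ext}

We keep the notation of Appendix~\ref{app:rate}.

\begin{proof}
(a) The matrix $\bHh$ is always positive semidefinite, so it suffices to show
that the event~\eqref{eq:event} also occurs whenever $\bHh$ is singular. Suppose
that $\bHh\bu=\bzero$ with $\bu\ne\bzero$. The nonzero vector
$\bv:=(\bu^\top,\ \bhh^\top\bu/c,\ 0)^\top$ satisfies $\bGh\bv=\bzero$ and has
last coordinate zero. Thus
\begin{align*}
\sigma\|\bv\|_2\le\|\bG\bv\|_2=\|(\bG-\bGh)\bv\|_2
\le\|\bGh-\bG\|_\Fro\|\bv\|_2 ,
\end{align*}
which implies Eq.~\eqref{eq:event}.

(b) Let $\bGh_\lambda$ be $\bGh$ with $\bHh+\lambda\bI_b$ in place of $\bHh$,
and put $T:=(\bhh^\top\bbetah_\lambda-1)/c$. Then
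$(\bbetah_\lambda^\top,T,1)^\top$ is a null vector of $\bGh_\lambda$. Since
$\bbE\bGh=\bG$, Eq.~\eqref{eq:var} gives
\begin{align*}
\bbE\|\bGh_\lambda-\bG\|_\Fro^2=\bbE\|\bGh-\bG\|_\Fro^2+b\lambda^2
\le b^2(\rho+\lambda)^2 .
\end{align*}
The argument from Eq.~\eqref{eq:key} onward, with $\rho+\lambda$ in place of
$\rho$, shows that $\|\bbetah_\lambda-\bbeta^\ast\|_2$ and $|T-S^\ast|$ are
$\calO_p(\rho+\lambda)$. In particular, $\|\bbetah_\lambda\|_2=\calO_p(1)$.
Finally, substituting $\bHh\bbetah_\lambda=\bhh-\lambda\bbetah_\lambda$ into
$\Jh(\bbetah_\lambda)$ yields
$\Sh_\lambda=T+\lambda\|\bbetah_\lambda\|_2^2/c=T+\calO_p(\lambda)$.
\end{proof}

\end{document}
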